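# A Short Proof of Square-Root Regret in Infinite Horizon Average Reward Constrained MDP with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $\tilde{\mathcal O}(\sqrt{d^3T})$ regret and constraint violation bound of Ghosh, Zhou and Shroff for the average reward linear constrained Markov Decision Process (CMDP), where $d$ is the feature dimension and $T$ is the number of steps. We first give a short, self-contained proof for their algorithm, with their confidence radius. The proof tracks the noise in the mean feature vector of a policy, so no value function has to be covered. We then show that the same two lemmas give the same bounds for a new polynomial-time algorithm, without assuming that the optimal policy is a soft-max.

## 1 Introduction

A controller that runs indefinitely must often keep a long-run utility above a threshold while it maximizes reward. The average reward CMDP models this task, and linear function approximation allows its state space to be infinite.

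Ghosh et al. (2023), henceforth GZS, obtained the first $\tilde{\mathcal O}(\sqrt{d^3T})$ regret and violation bounds in this model (their Theorem 1). Their proof compares the estimated bias functions with the optimal ones and computes covering numbers for two classes of value functions. It also imports a self-normalized inequality, a uniform version of that inequality, and the elliptical potential lemma. GZS identify uniform concentration of the individual value functions as the main difficulty. This leads to the following question:

*Can the theorem be proved without covering the value functions?*

**Contribution.** We show that it can.

- We prove Theorem 1 of GZS, for their algorithm and with explicit constants. One identity splits the algorithm's constraint into a Bellman error and a noise matrix applied to the weight vector. This matrix does not depend on the weights, on the gains, or on whether we consider reward or utility. Controlling it gives both optimism and accuracy.

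- We use no result from the bandit or reinforcement learning literature. The proof needs two short lemmas and the textbook facts in Appendix D. One net remains, over the policy parameter alone.

- We reuse the two lemmas to obtain the same bounds with an efficient algorithm that needs no policy class, Slater's condition, or mixing assumption. This improves the $\tilde{\mathcal O}((dT)^{3/4})$ guarantee in Theorem 2 of GZS and answers the efficiency question in their conclusion. The proof of Theorem 1 does not depend on this part.

We do not reanalyze Algorithms 2 and 3 of GZS or their zero-violation variants. Appendix A discusses earlier work and the ideas we borrow.

## 2 Preliminaries

A CMDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $\mathbb P$, and reward and utility functions $r,g:\mathcal S\times\mathcal A\to[0,1]$. The symbol $\diamond$ stands for $r$ or $g$. At step $t$ the agent sees $x_t$, plays $a_t$, observes $\diamond_t=\diamond(x_t,a_t)$, and moves to $x_{t+1}\sim\mathbb P(\cdot|x_t,a_t)$. We write $\mathbb PF(x,a)=\int F(x')\,\mathbb P(dx'|x,a)$, and we fix $T\ge2$ and $\delta\in(0,1)$.

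**The Problem.** The goal is to maximize the average reward subject to an average utility of at least $b\in[0,1]$.

**Assumption 1.** *There is an optimal stationary policy $\pi^*$, with constant gains $J_r^*$ and $J_g^*\ge b$ and bounded measurable bias functions, such that*
$$J_\diamond^*+q_\diamond^*=\diamond+\mathbb Pv_\diamond^*,\qquad v_\diamond^*(x)=\sum_a\pi^*(a|x)\,q_\diamond^*(x,a).$$

We shift the bias functions so that $0\le v_\diamond^*\le \mathrm{sp}(v_\diamond^*)$, where $\mathrm{sp}(v)=\sup v-\inf v$. As in GZS, the spans are known. Put
$$H_\diamond=2+\mathrm{sp}(v_\diamond^*),\qquad W_\diamond=H_\diamond\sqrt d .$$

**Learning Metric.** Performance is measured by
$$\mathrm{Regret}(T)=\sum_{t=1}^T(J_r^*-r_t),\qquad \mathrm{Violation}(T)=\sum_{t=1}^T(b-g_t).$$

**Linear Function Approximation.** We adopt the normalization used in Appendix F of GZS.

**Assumption 2.** *For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, we have $\diamond=\phi^\top\theta_\diamond$ and $\mathbb P(\cdot|x,a)=\phi(x,a)^\top\mu(\cdot)$, where $\mu$ is a vector of signed measures. Moreover, $\phi^\top e_1=1$, $\|\phi\|\le\sqrt2$, $\|\theta_\diamond\|\le\sqrt d$, and $\|\int v\,d\mu\|\le\sqrt d\,\sup|v|$ for bounded measurable $v$.*

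**Notations.** Let $\phi_t=\phi(x_t,a_t)$ and $\Lambda_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$, so $\det\Lambda_t\le(2T)^d$ for $t\le T$. For a vector or matrix $M$ with $d$ rows, define $\|M\|_t=\|\Lambda_t^{-1/2}M\|_F$. Then
$$\|M\|_t\le\|M\|_F,\qquad \|Mw\|_t\le\|M\|_t\|w\|,\qquad |\phi^\top u|\le\|\phi\|_t\|\Lambda_tu\|_t .$$
The first *epoch* starts at time $1$. After an epoch starts at $s$, the next starts at the first $t$ with $\det\Lambda_t\ge2\det\Lambda_s$. We write $s_t$ for the start of the epoch containing $t$, and set $K=d\log_2(4T)$.

## 3 Optimism-Based Algorithms

### 3.1 Fixed-Point Optimization

Let $\Pi$ consist of the soft-max policies $\pi_\zeta(a|x)\propto\exp(\phi(x,a)^\top\zeta)$ with $\|\zeta\|\le L$, where $L\ge1$. The *mean feature* of $\pi_\zeta$ is
$$\psi_\zeta(x)=\sum_a\pi_\zeta(a|x)\,\phi(x,a).$$
Thus $q=\phi^\top w$ has state value $v=\psi_\zeta^\top w$ under $\pi_\zeta$. Define the fixed-point residual
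$$\Delta_{\diamond,s}(J,w,\zeta)=\sum_{\tau<s}\phi_\tau\big(\diamond_\tau-J+\psi_\zeta(x_{\tau+1})^\top w\big)-\Lambda_sw .$$
With its slack variables eliminated, the algorithm of GZS reads as follows.

> **Algorithm 1 (GZS).** Set $\beta_\diamond=2dH_\diamond\sqrt{\log(32LdH_\diamond T/\delta)}$. At the start $s$ of each epoch, maximize $J_r$ over $J_r\in[0,1]$, $J_g\in[b,1]$, $\|\zeta\|\le L$ and $\|w_\diamond\|\le W_\diamond$, subject to
> $$\|\Delta_{\diamond,s}(J_\diamond,w_\diamond,\zeta)\|_s\le\beta_\diamond,\qquad\diamond=r,g.\tag{1}$$
> Play $\pi_\zeta$ throughout the epoch.

If (1) cannot be met, any point in the stated ranges is used. GZS leave the range of the gains implicit, although their first program has no maximum without one. Remark 1 shows that the range is not needed after the first step.

We rely on two lemmas, both valid for any learner. For a measurable $F:\mathcal S\to\mathbb R^m$ and a fixed $d\times m$ matrix $M_1$, let
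$$M_t[F]=M_1+\sum_{\tau<t}\phi_\tau\big(F(x_{\tau+1})-\mathbb PF(x_\tau,a_\tau)\big)^\top .$$

**Lemma 1.** *Let $\rho=\|M_1\|_F^2+4d\log(2T)+2\log(1/\delta)$.*

*(a) If $F$ takes values in a ball of radius $1$, then with probability at least $1-\delta$, $\|M_t[F]\|_t^2\le\rho$ for all $t\le T$.*

*(b) Let $\{F_\zeta:\zeta\in\mathbb R^D,\ \|\zeta\|\le R\}$, with $R\ge1$, be a family of such functions, and suppose $F_\zeta(x)$ is $2$-Lipschitz in $\zeta$ for every $x$. With probability at least $1-\delta$, for all $\zeta$ and $t\le T$,*
$$\|M_t[F_\zeta]\|_t\le3+\sqrt{\rho+2D\log(5RT)}.$$

**Lemma 2.** *There are at most $\min\{K,T\}\le\sqrt{KT}$ epochs, and $\sum_{t=1}^T\|\phi_t\|_{s_t}\le\sqrt{3KT}$.*

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\pi^*\in\Pi$. With probability at least $1-4\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le12\beta_r\sqrt{KT},\qquad \mathrm{Violation}(T)\le12\beta_g\sqrt{KT}.$$

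Hence the two metrics are $\mathcal O\big(H_\diamond\log(LT/\delta)\sqrt{d^3T}\big)$. For $T\ge\max\{d,H_\diamond\}$ this follows by substitution, and otherwise the trivial bound $T$ suffices.

This is Theorem 1 of GZS, whose notation suppresses $L$ and writes $\mathrm{sp}(v_\diamond^*)$ for the factor $H_\diamond$ that their proof gives. The additive constant in $H_\diamond$ is unavoidable, since a one-state problem has zero spans.

*Analysis.* The Bellman error of a candidate $(J,w,\zeta)$ is linear in the features:
$$\diamond-J+\mathbb Pv-\phi^\top w=\phi^\top u,\qquad\text{where } v=\psi_\zeta^\top w,\quad u=\theta_\diamond-Je_1+\int v\,d\mu-w.\tag{2}$$
Substituting (2) into the definition of $\Delta_{\diamond,s}$ and taking $M_1=-I$ gives
$$\Delta_{\diamond,s}(J,w,\zeta)=(\Lambda_s-I)\,u+M_s[\psi_\zeta]\,w.\tag{3}$$
Lemma 1 does not depend on $m$, so it controls the last term for all $w$ at once. We then use (3) in both directions. The true parameters have $u=0$, so they are feasible. Every feasible point has a small residual, so its Bellman error is small. Appendix B gives the details.

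### 3.2 Algorithm Based on Primal-Dual Value Iteration

#### 3.2.1 Our Approach

To dispense with $\Pi$, we treat the reward as a second constraint with a guessed target $J$. A weight $y\in[0,1]$ combines the two constraints:
$$f_{y,J}=y\,\frac{r-J}{H_r}+(1-y)\,\frac{g-b}{H_g}.$$
The weight moves by at most $\eta\approx T^{-1/2}$ per step, and we plan against its worst move. This costs only $\eta$ per step, because the correspondingly weighted bias of $\pi^*$ is Lipschitz in $y$. A negative optimistic value shows that the target is too high, and we then lower it.

#### 3.2.2 Algorithm

Let $\mathrm{clip}$ denote projection onto $[0,1]$, and write $f_t(y)=f_{y,J_t}(x_t,a_t)$.

> **Algorithm 2.** Set $\eta=1/\lceil\sqrt T\rceil$, $\mathcal Y=\{0,\eta,\dots,1\}$, $\iota=\log(64dT/\delta)$, $\beta=8d\sqrt\iota$, $J_1=1$ and $z_1=0$. At each step $t$:
>
> 1. If $t$ starts an epoch or $J_t\ne J_{t-1}$, compute a new *plan* with $s=s_t$ and $J=J_t$. Start from $V_{T+1}^y\equiv1$, and for $n=T,\dots,t$ and $y\in\mathcal Y$ set
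> $$w_n^y=\Lambda_s^{-1}\sum_{\tau<s}\phi_\tau\big(f_{y,J}(x_\tau,a_\tau)+V_{n+1}^y(x_{\tau+1})\big),\qquad Q_n^y=\phi^\top w_n^y+\beta\|\phi\|_s,$$
> $$V_n^y(x)=\mathrm{clip}\Big(\eta+\min_{y'\in\mathcal Y,\ |y'-y|\le\eta}\ \max_aQ_n^{y'}(x,a)\Big).$$
> 2. Set $y_t=\eta\lfloor z_t/\eta\rfloor$ and play $a_t\in\arg\max_aQ_t^{y_t}(x_t,a)$.
> 3. If $Q_t^{y_t}(x_t,a_t)<0$, raise an *alarm* and set $J_{t+1}=\max\{J_t-\eta,0\}$. Otherwise set $J_{t+1}=J_t$.
> 4. Set $z_{t+1}=\mathrm{clip}\big(z_t-\eta(f_t(1)-f_t(0))\big)$.

There are at most $K+1/\eta$ plans, each with at most $T(1+1/\eta)$ ridge regressions. Values are needed only at visited states, so the running time is polynomial in $T$, $d$ and $|\mathcal A|$.

#### 3.2.3 Main Results

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-2\delta$, Algorithm 2 satisfies*
$$\mathrm{Regret}(T)\le5H_r\beta\sqrt{KT},\qquad \mathrm{Violation}(T)\le5H_g\beta\sqrt{KT}.$$

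As before, the two metrics are $\mathcal O\big(H_\diamond\log(T/\delta)\sqrt{d^3T}\big)$. Since $\min\{T,\sqrt{d^3T}\}\le(dT)^{3/4}$, Algorithm 2 also attains the rates in Theorem 2 of GZS. The proof is in Appendix C.

## 4 Conclusion and Future Work

The theorem of GZS follows from identity (3), one supermartingale with a net over the policy parameter, and a count of epochs. The same tools give an efficient algorithm with no restriction on the form of the optimal policy. Both algorithms use the spans of the optimal bias functions. Removing this knowledge and lowering the power of $d$ are left for future work.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.
- F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
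- S. R. Chowdhury, A. Gopalan. No-regret algorithms for multi-task Bayesian optimization. AISTATS, 2021.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- Y. Duan, Z. Jia, M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. ICML, 2020.
- A. Ghosh, X. Zhou, N. Shroff. Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation. ICLR, 2023.
- J. He, H. Zhong, Z. Yang. Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. arXiv:2404.12648, 2024.
- K. Hong, W. Chae, Y. Zhang, D. Lee, A. Tewari. Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. arXiv:2405.15050, 2024.
- K. Hong, A. Tewari. A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997, 2025.
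- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- M. Lagoudakis, R. Parr. Least-squares policy iteration. JMLR, 2003.
- S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, R. Schapire. Reinforcement learning with convex constraints. NeurIPS, 2019.
- C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, R. Jain. Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS, 2021.
- K. Yu, B. Baek, D. Lee. Learning weakly communicating average-reward CMDPs: strong duality and improved regret. arXiv:2605.11586, 2026a.
- K. Yu, S. Bae, D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026b.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

**Organization of Appendix.** Appendix A reviews related work. Appendix B proves Theorem 1 and both of its lemmas. Appendix C proves Theorem 2, and Appendix D states the textbook facts we use.

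## A Related Work

The only earlier proof of Theorem 1 that we know is that of GZS, which adapts the analysis of Wei et al. (2021). We keep their use of optimism and of telescoping within epochs. The doubling schedule is due to Abbasi-Yadkori et al. (2011). He et al. (2024) treat general function classes without constraints, also by covering the hypothesis class.

Regressing the next mean feature on the current feature is classical in policy evaluation (Lagoudakis and Parr, 2003; Duan et al., 2020). Lemma 1(a) is a variant of the inequality of Abbasi-Yadkori et al. (2011), and Chowdhury and Gopalan (2021) give a version with vector noise. We prove it by the one-step recursion of Dani et al. (2008); Chen et al. (2026) give a related derivation through online regression. Our contribution is to apply these ideas through (3), with the following effect.

| In the proof of GZS | Here |
|---|---|
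| Feasibility calculation and comparison with $w_\diamond^*$ (their Lemmas 2 and 6) | Identity (3), used twice |
| Covering numbers of the value classes (their Lemma 7) | $\Vert Mw\Vert_s\le\Vert M\Vert_s\Vert w\Vert$ and a net over $\zeta$ |
| Soft-max ratio estimates (their Lemma 8) | The Jacobian of $\psi_\zeta$ is a covariance |
| Two imported concentration results (their Theorem 4 and Lemma 21) | One supermartingale, proved in B.2 |
| Elliptical potential lemma and comparison of the $\Lambda_s$ and $\Lambda_t$ norms | $1+\operatorname{tr}A\le\det(I+A)$ |

Algorithm 2 and Lemma 3 build on optimistic least-squares value iteration (Jin et al., 2020). Clipping was used for unconstrained average reward problems by Hong et al. (2024) and Hong and Tewari (2025). Searching over a reward target while balancing constraints by online gradient descent follows the approachability method (Blackwell, 1956; Zinkevich, 2003; Miryoosefi et al., 2019).

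The closest results to Theorem 2 both assume Slater's condition. Yu et al. (2026a) obtain $\tilde{\mathcal O}(T^{2/3})$ for linear CMDPs, using greedy policies and dual updates from observed utilities. Yu et al. (2026b) efficiently obtain $\tilde{\mathcal O}(\sqrt T)$ in the tabular case by adding the cumulative violation to the state, and they discuss a $\tilde{\mathcal O}(T^{2/3})$ linear extension. Our grid of weights plays a role similar to their added state. Each of our value functions involves only three regression vectors, which preserves the $\sqrt T$ rate with linear features.

## B Proof of the Results of Section 3.1

### B.1 Proof of Theorem 1

Let $\ell=\log(64LT/\delta)>4$, and drop the subscript $\diamond$ when it is clear. Then
$$\beta\ge2W\sqrt{d\ell}\ge4W\sqrt d .$$

**Noise.** Every $\phi(x,a)$, and hence every $\psi_\zeta(x)$, lies within distance $1$ of $e_1$. The Jacobian of $\psi_\zeta(x)$ in $\zeta$ is the covariance of $\phi(x,a)$ under $a\sim\pi_\zeta(\cdot|x)$, whose operator norm is at most $2$. So Lemma 1 applies with $M_1=-I$, for which $\rho\le4d\ell$.

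Write $\pi^*=\pi_{\zeta^*}$. Since $3+\sqrt{6d\ell}\le4\sqrt{d\ell}$, parts (a) and (b) show that with probability at least $1-2\delta$,
$$W\|M_s[\psi_{\zeta^*}]\|_s\le\beta,\qquad W\|M_s[\psi_\zeta]\|_s\le2\beta\tag{4}$$
for all $s\le T$, all $\|\zeta\|\le L$, and both choices of $\diamond$. We work on this event.

**Optimism.** Let $w^*=\theta-J^*e_1+\int v^*d\mu$. Then $\|w^*\|\le\sqrt d+1+\sqrt d\,\mathrm{sp}(v^*)\le W$. Assumption 1 gives $q^*=\phi^\top w^*$ and $v^*=\psi_{\zeta^*}^\top w^*$, so the candidate $(J^*,w^*,\zeta^*)$ has $u=0$.

By (3) and (4), this candidate satisfies (1). Hence the program is feasible in every epoch, and its solution has $J_r\ge J_r^*$ and $J_g\ge b$.

**Accuracy.** Let $(J_t,w_t,\zeta_t)$ be the solution in force at time $t$, and let $v_t,u_t$ be as in (2). We have
$$\|u_t\|\le\sqrt d+1+\sqrt{2d}\,W+W\le4W\sqrt d\le\beta.$$
By (3), (1) and (4), with $s=s_t$,
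$$\|\Lambda_su_t\|_s\le\|\Delta_s\|_s+W\|M_s[\psi_{\zeta_t}]\|_s+\|u_t\|\le4\beta .\tag{5}$$

**Summation.** Evaluating (2) at $(x_t,a_t)$ gives
$$J_t-\diamond_t=-\phi_t^\top u_t+\big[v_t(x_{t+1})-v_t(x_t)\big]+\xi_t,$$
where
$$\xi_t=\big[\mathbb Pv_t(x_t,a_t)-v_t(x_{t+1})\big]+\big[v_t(x_t)-\phi_t^\top w_t\big].$$
We sum each of the three terms over $t\le T$.

- By (5) and Lemma 2, the first sums to at most $4\beta\sqrt{3KT}$.
- The second telescopes within each epoch to at most $2\sqrt2\,W\le\beta$. By Lemma 2, its total is at most $\beta\sqrt{KT}$.
- Since $a_t\sim\pi_{\zeta_t}(\cdot|x_t)$, the $\xi_t$ are martingale differences bounded by $4\sqrt2\,W$, whether or not (4) holds. With probability at least $1-\delta$, they sum to at most $8W\sqrt{T\log(1/\delta)}\le4\beta\sqrt T$.

As $4\sqrt3+5\le12$, with probability at least $1-4\delta$ we have $\sum_t(J_{\diamond,t}-\diamond_t)\le12\beta_\diamond\sqrt{KT}$ for both $\diamond=r,g$. The theorem follows from $J_{r,t}\ge J_r^*$ and $J_{g,t}\ge b$. $\square$

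**Remark 1.** The gains may be left unbounded after the first step, which is an epoch by itself because $\det\Lambda_2\ge2$. For $s\ge2$, (1) gives $|e_1^\top\Delta_s|\le\beta\sqrt s$. Therefore
$$(s-1)|J|\le\beta\sqrt s+W+(s-1)(1+2\sqrt2\,W),$$
and $|J|\le3\beta$. Then (5) holds with $7\beta$, and the theorem holds with $18$ in place of $12$.

### B.2 Proof of Lemma 1

(a) Write $M_t=M_t[F]$ and $Z_t=\|M_t\|_t^2$. For a given $t$, put
$$\varepsilon=F(x_{t+1})-\mathbb PF(x_t,a_t),\qquad c=\|\phi_t\|_t^2,\qquad p=M_t^\top\Lambda_t^{-1}\phi_t .$$
Since $M_{t+1}=M_t+\phi_t\varepsilon^\top$, the Sherman–Morrison formula gives
$$Z_{t+1}-Z_t=2p^\top\varepsilon+c\|\varepsilon\|^2-\frac{\|p+c\varepsilon\|^2}{1+c}
=\frac{2p^\top\varepsilon-\|p\|^2}{1+c}+\frac{c\|\varepsilon\|^2}{1+c}.$$
As $\|\varepsilon\|\le2$, the last term is at most $4\log(1+c)=4\log(\det\Lambda_{t+1}/\det\Lambda_t)$.

Given the history through $a_t$, the variable $p^\top\varepsilon$ is centered and lies in an interval of length $2\|p\|$. By Hoeffding's lemma, the conditional expectation satisfies
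$$\mathbb E\exp\Big(\frac{2p^\top\varepsilon-\|p\|^2}{2(1+c)}\Big)\le\exp\Big(\frac{\|p\|^2}{2(1+c)^2}-\frac{\|p\|^2}{2(1+c)}\Big)\le1.$$
Thus $e^{Z_t/2}/(\det\Lambda_t)^2$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$,
$$Z_t\le Z_1+4\log\det\Lambda_t+2\log(1/\delta)\le\rho\qquad\text{for all }t\le T.$$

(b) Take a $1/(2T)$-net of the parameter ball with at most $(5RT)^D$ points. Apply (a) at each point with failure probability $\delta/(5RT)^D$. Moving $\zeta$ to its nearest net point changes each $\varepsilon$ by at most $2/T$. It therefore changes $M_t$ by at most $2\sqrt2\le3$ in Frobenius norm. $\square$

### B.3 Proof of Lemma 2

If there are $N$ epochs, then $2^{N-1}\le\det\Lambda_T\le(2T)^d$, so $N\le K$. Clearly $N\le T$.

For an epoch $\{s,\dots,t\}$, let $A=\Lambda_s^{-1/2}(\Lambda_t-\Lambda_s)\Lambda_s^{-1/2}\succeq0$. Then
$$1+\sum_{\tau=s}^{t-1}\|\phi_\tau\|_s^2=1+\operatorname{tr}A\le\det(I+A)<2 .$$
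Also $\|\phi_t\|_s^2\le2$. Summing over epochs gives $\sum_{t\le T}\|\phi_t\|_{s_t}^2\le3K$, and the Cauchy–Schwarz inequality finishes the proof. $\square$

## C Proof of the Results of Section 3.2

### C.1 Proof of Theorem 2

Note that $|f_{y,J}|\le1/2$, $\iota>4$, $\beta\ge16$, $\eta T\le\sqrt T$ and $1/\eta\le2\sqrt T$. We use two lemmas, proved in C.2 and C.3.

**Lemma 3.** *With probability at least $1-\delta$, every plan satisfies, for all $n$, all $y\in\mathcal Y$ and all state-action pairs,*
$$0\le Q_n^y-f_{y,J}-\mathbb PV_{n+1}^y\le2\beta\|\phi\|_s .$$

**Lemma 4.** *On that event, $J_t\ge J_r^*-\eta$ for all $t$, and there are at most $1/\eta$ alarms.*

We work on the event of Lemma 3.

**Primal step.** Let $U_t$ be the function $V_{t+1}^{y_t}$ of the plan used at time $t$, and let $U_0=0$. Call a step *regular* if it has neither a new plan nor an alarm. By Lemmas 2 and 4, at most $\sqrt{KT}+2/\eta$ steps are irregular.

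Since $|z_t-z_{t-1}|\le\eta$, we have $|y_t-y_{t-1}|\le\eta$. At a regular step, $y_t$ therefore appears in the minimum defining $U_{t-1}$, and $Q_t^{y_t}(x_t,a_t)\ge0$. By Lemma 3,
$$U_{t-1}(x_t)\le\eta+Q_t^{y_t}(x_t,a_t)\le\eta+f_t(y_t)+\mathbb PU_t(x_t,a_t)+2\beta\|\phi_t\|_{s_t}.$$
At an irregular step, the outer inequality holds after adding $2$ to its right side.

The function $U_t$ takes values in $[0,1]$ and is determined before $x_{t+1}$ is drawn. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_t\big[\mathbb PU_t(x_t,a_t)-U_{t-1}(x_t)\big]\le1+\sum_t\big[\mathbb PU_t(x_t,a_t)-U_t(x_{t+1})\big]\le1+\sqrt{2T\iota}.$$
Summing over $t$ and applying Lemma 2, we obtain
$$-\sum_tf_t(y_t)\le\big(2\sqrt3\,\beta+\sqrt{2\iota}+12\big)\sqrt{KT}.\tag{6}$$

**Dual step.** The function $f_t$ is affine with slope $c_t\in[-1,1]$. For every $y\in[0,1]$,
$$(z_{t+1}-y)^2\le(z_t-y)^2-2\eta c_t(z_t-y)+\eta^2.$$
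Summing and using $|y_t-z_t|\le\eta$ gives
$$\sum_t\big[f_t(y_t)-f_t(y)\big]\le\frac1{2\eta}+\frac{3\eta T}2\le\frac52\sqrt T.\tag{7}$$

**Combining the bounds.** By definition and by Lemma 4,
$$\frac{\mathrm{Violation}(T)}{H_g}=-\sum_tf_t(0),\qquad \frac{\mathrm{Regret}(T)}{H_r}\le-\sum_tf_t(1)+\frac{\sqrt T}2 .$$
By (6) and (7), both are at most $(2\sqrt3\,\beta+\sqrt{2\iota}+15)\sqrt{KT}\le5\beta\sqrt{KT}$. $\square$

### C.2 Proof of Lemma 3

Every value function of every plan has the form
$$V(x)=\mathrm{clip}\Big(\eta+\min_{i\le3}\max_a\big(\phi(x,a)^\top w_i+\|B\phi(x,a)\|\big)\Big),$$
with $\|w_i\|\le3T$ and $\|B\|_F\le\beta\sqrt d$. Here $B=\beta\Lambda_s^{-1/2}$, except for the terminal function, which has $w_i=e_1$ and $B=0$.

This family is $2$-Lipschitz in $(w_1,w_2,w_3,B)$. The parameter has dimension $D\le4d^2$ and norm at most $R=6T+\beta\sqrt d\le e^{2\iota}$, so $\log(5RT)\le3\iota$. Lemma 1(b) with $M_1=0$ shows that with probability at least $1-\delta$, for all such $V$ and all $s\le T$,
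$$\|M_s[V]\|_s\le3+\sqrt{30d^2\iota}\le7d\sqrt\iota .$$

By Assumption 2, $f_{y,J}+\mathbb PV_{n+1}^y=\phi^\top\bar w$ for some $\bar w$ with $\|\bar w\|\le2\sqrt d\le d\sqrt\iota$. The definition of $w_n^y$ gives
$$\Lambda_s(w_n^y-\bar w)=M_s[V_{n+1}^y]-\bar w .$$
Hence $|\phi^\top(w_n^y-\bar w)|\le\beta\|\phi\|_s$, which is the claim. $\square$

### C.3 Proof of Lemma 4

Let $h_y=yv_r^*/H_r+(1-y)v_g^*/H_g$. It takes values in $[0,1]$ and is $1$-Lipschitz in $y$.

Consider a plan with $J\le J_r^*$. We show by backward induction that $V_n^y\ge h_y$ for all $y\in\mathcal Y$. This holds for $n=T+1$. If it holds for $n+1$, then Lemma 3, Assumption 1 and $b\le J_g^*$ give
$$Q_n^y\ge f_{y,J}+\mathbb Ph_y\ge y\,q_r^*/H_r+(1-y)\,q_g^*/H_g .$$
Averaging over $a\sim\pi^*(\cdot|x)$ yields $\max_aQ_n^y(x,a)\ge h_y(x)\ge0$. Since $\eta+h_{y'}\ge h_y$ whenever $|y'-y|\le\eta$, it follows that $V_n^y\ge h_y$.

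In particular, such a plan raises no alarm. Every alarm thus occurs with $J_t>J_r^*\ge0$, and it lowers $J_t\in\mathcal Y$ by exactly $\eta$. Both claims follow from $J_1=1\ge J_r^*$. $\square$

## D Supporting Results

**Hoeffding's lemma.** A centered random variable $X$ lying in an interval of length $2c$ satisfies $\mathbb Ee^X\le e^{c^2/2}$.

**Azuma–Hoeffding inequality.** If $\xi_1,\dots,\xi_T$ are martingale differences with $|\xi_t|\le c$, then $\sum_t\xi_t\le c\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.

**Ville's inequality.** A nonnegative supermartingale $(S_t)$ with deterministic $S_1>0$ satisfies $\Pr(\sup_tS_t\ge S_1/\delta)\le\delta$.

**Nets.** A Euclidean ball of radius $R$ in $\mathbb R^D$ contains an $\epsilon$-net of at most $(1+2R/\epsilon)^D$ points.
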